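# Minimal penalties for model selection with a limited number of quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple quantile Bayesian information criterion selects among $p$ predictors by penalizing the logarithm of a check loss pooled over $K$ experiments and $M$ quantile levels. Its known consistency rests on a density condition and a divergent factor in the penalty. We study how small the penalty per predictor can be when the error distribution is unrestricted. Let $\zeta=(2n^{-1}\log p)^{1/2}\to0$, where $n$ is the sample size and $p$ is at least a power of $nK$.

For any nonrandom levels and weights, a penalty that is a constant factor below $\max(\zeta^2,\zeta/M)$ overfits under some sequence of error distributions. We construct levels and weights for which any constant factor above $\zeta^2+\zeta/M$ prevents overfitting. The least squares order $\zeta^2$ is thus attainable exactly when $M$ is at least of order $(n/\log p)^{1/2}$. For the customary equally spaced levels the sharp threshold is $\zeta/M^{1/2}$, provided $M$ does not grow too fast. These upper bounds assume bounded and well conditioned predictors, a fixed true model size, candidate models polynomially smaller than $1/\zeta$, and independent, identically distributed errors within each experiment. They need no density and no moments, and the dependence between experiments is arbitrary.

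**Some Key Words**: Data integration; Information criterion; Lower bound; Minimal penalty; Quantile regression.

**Short title**: Minimal penalties with multiple quantiles

## 1 Introduction

Suppose that $K$ experiments, each with $n$ observations, record different responses and the same $p$ predictors. The simplest model for such data is
$$Y_{ki}=X_{ki}^{\rm T}\alpha_k+\varepsilon_{ki}\qquad(k=1,\dots,K;\ i=1,\dots,n).\tag{1}$$
The errors are independent and identically distributed within an experiment, while different experiments may be dependent. More generally, one may assume only that the conditional quantiles at levels $0<\tau_1<\dots<\tau_M<1$ are linear. The task is to find the set $D^*$ of predictors that matter in at least one experiment.

For this purpose Dai, Müller & Carroll (2020) proposed the multiple quantile Bayesian information criterion (MQBIC). Let $\rho_m(x)=x\{\tau_m-I(x<0)\}$. Allowing weights $w_m>0$, and keeping an intercept in every model, we write the criterion for $D\subseteq\{1,\dots,p\}$ as
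$$\mathrm{MQBIC}(D)=\log W(D)+\gamma_n|D|,\qquad W(D)=\sum_{k=1}^K\sum_{m=1}^Mw_m\min_{b,\theta}\sum_{i=1}^n\rho_m(Y_{ki}-b-X_{kiD}^{\rm T}\theta).\tag{2}$$
They take $w_m=1$ and $\gamma_n=(2n)^{-1}T_n\log n$, and their numerical work uses $\tau_m=m/(M+1)$. Their Theorem 3 gives consistency for fixed $K$ and $M$ and polynomially growing $p$. Among its conditions are that $T_n\to\infty$ and that the error densities are smooth and bounded away from zero near each quantile.

For least squares with normal errors, the benchmark penalty on the logarithm of the loss is $\zeta^2$, where
$$\zeta=(2n^{-1}\log p)^{1/2}.$$
See Foster & George (1994) and Chen & Chen (2008), and Birgé & Massart (2007) for the notion of a minimal penalty. The single quantile criterion of Lee, Noh & Park (2014) already contains a divergent factor. Yang, Shi & Zhu (2026, Remark 3.4) retain it, and explain that the threshold for the check loss depends on the shape of the error distribution. Zheng, Peng & He (2015) integrate the logarithm of the loss over an interval of levels. They assume densities bounded away from zero, and show that a fine grid of levels suffices to approximate their estimator. None of these articles determines what can be achieved with a given number of levels.

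We treat the choice of levels and weights as a design problem, with the aim of making the penalty small while guarding against every error distribution. No nonrandom design with $M$ levels can go below $\max(\zeta^2,\zeta/M)$. In model (1), under the conditions on predictors and model sizes in Section 3, an explicit design achieves $\zeta^2+\zeta/M$. The two bounds differ by at most a factor of two, and they are asymptotically equal when $M\zeta\to0$ or $M\zeta\to\infty$. The number of levels also limits power: whatever the penalty, a coefficient of order $1/M$ can be missed.

Section 2 contains the lower bounds. Section 3 gives a consistency theorem for general levels and weights, which is applied to three designs in Section 4. Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Lower bounds

The letters $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. The numbers $p,K,M$, the levels, the weights and $\gamma_n$ are nonrandom and may depend on $n$. The selected model $\widehat D$ minimizes (2) over $|D|\le d_n$, where $d_n\ge1$. We put $\log0=-\infty$ and break ties in favor of smaller models.

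**Assumption 1.** As $n\to\infty$, $\log(nK)=O(\log p)$ and $\zeta\to0$.

All lower bounds use one experiment,
$$Y_i=\alpha X_{i1}+\varepsilon_i\qquad(i=1,\dots,n),\tag{3}$$
where the $X_{ij}$ are independent symmetric signs and the errors are drawn from a distribution $F$, independently of each other and of the predictors. Repeating this experiment $K$ times does not change $\widehat D$, so the bounds hold for every $K$.

**Theorem 1.** *Let Assumption 1 hold, let $\alpha=0$ in (3), and take any levels and weights. Suppose that, for some fixed $\eta>0$,*
$$\gamma_n\le(1-\eta)\max(\zeta^2,\zeta/M).$$
*Then there are Bernoulli distributions $F=F_n$ for which $\mathrm{pr}(\widehat D=\emptyset)\to0$.*

To see where the two terms come from, define
$$\sigma(u)=\{u(1-u)\}^{1/2},\qquad R(u,v)=\min(u,v)-uv,\qquad g(u)=\sum_{m=1}^Mw_mR(u,\tau_m).\tag{4}$$
We use the formula for $g$ on the whole real line. A binary sample with a proportion $u$ of zeros has loss $g(u)$ per observation, so $g$ acts like the impurity function of a classification tree (Breiman et al., 1984). The best of $p$ irrelevant predictors splits the sample into groups with proportions near $u\pm\zeta\sigma(u)$. For the Gini impurity $\sigma^2$ this reduces the loss by the fraction $\zeta^2$. The function $g$ must place all its curvature in $M$ kinks, and a split across a suitable kink gains at least $\zeta/M$.

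The next result applies to every penalty, including one chosen from the data.

**Theorem 2.** *Let Assumption 1 hold, let $0<\alpha\le1/(50M)$ in (3), and take any levels and weights. There are distributions $F=F_n$ on $[0,1]$ for which*
$$\mathrm{pr}\big[\min_{j\ge2}W(\{j\})<W(\{1\})\big]\to1.$$
*In particular, $\mathrm{pr}(\widehat D=\{1\})\to0$.*

The loss is continuous in the responses. Both theorems therefore remain true if $F_n$ is convolved with a normal distribution whose variance tends to zero fast enough. Assuming merely a smooth positive density does not help.

When the levels are fixed, a single smooth distribution rules out the order $\zeta^2$.

**Theorem 3.** *Let Assumption 1 hold and let $\alpha=0$ in (3). Suppose that $M$, the levels and the weights are fixed, and that $\gamma_n=O(\zeta^2)$. There is a mixture $F$ of two normal distributions, not depending on $n$, for which $\mathrm{pr}(\widehat D=\emptyset)\to0$.*

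Thus, when $p$ is a power of $n$, the condition $T_n\to\infty$ of Dai et al. (2020) cannot be replaced by a large constant. Theorem 3 makes the remark of Yang et al. (2026) precise for any fixed set of levels.

## 3 Consistency without a density

We now regard the predictors as nonrandom. Let $Q_{ki}$ be the left-continuous quantile function of $Y_{ki}$, and let $\bar Q_k=n^{-1}\sum_iQ_{ki}$. The penalty is governed by
$$\Gamma_n=\sup_{0<u<1}\ \sup_V\ \frac{g(u)-Eg(u+V)}{g(u)},\tag{5}$$
where $V$ ranges over random variables with $EV=0$ and $EV^2\le\zeta^2\sigma^2(u)$. This number depends only on $\zeta$, the levels and the weights.

**Assumption 2.** We have $|X_{kij}|\le C$ for all $k,i,j$. For all $k$ and $|D|\le2d_n$, the smallest eigenvalue of $\Sigma_{kD}=n^{-1}\sum_i(1,X_{kiD}^{\rm T})^{\rm T}(1,X_{kiD}^{\rm T})$ is at least $c$.

**Assumption 3.** The responses within each experiment are independent, and $Q_{ki}(\tau_m)=b_{km}+X_{ki}^{\rm T}\theta^*_{km}$. The set $D^*=\{j:\theta^*_{kmj}\ne0\text{ for some }k,m\}$ has fixed size $q\le d_n$. For a constant $\kappa\ge1$, all $k,i$ and all $0<u<v<1$,
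$$Q_{ki}(v)-Q_{ki}(u)\le\kappa\{\bar Q_k(v)-\bar Q_k(u)\}.$$

**Assumption 4.** With $\tau_*=\min(\tau_1,1-\tau_M)$, we have $e_n=d_n\zeta\tau_*^{-1/2}=O(n^{-c})$ for some $c>0$, and $d_n\Gamma_n\to0$.

By Hoeffding's inequality and Gershgorin's theorem, the signs in (3) satisfy Assumption 2 with probability tending to one if $d_n\zeta\to0$. In model (1) the inequality in Assumption 3 holds with $\kappa=1$ for *every* error distribution. In a location-scale model, $\kappa$ bounds the ratio of the largest scale to the average scale. This restriction on heterogeneity is not imposed by Dai et al. (2020). For fixed levels and polynomial $p$, Assumption 4 allows their range $d_n=O(n^a)$ with $a<1/2$.

Put $\varepsilon_{kmi}=Y_{ki}-Q_{ki}(\tau_m)$ and
$$W^*=\sum_{k,m,i}w_m\rho_m(\varepsilon_{kmi}),\qquad \Delta_n=\min_{j\in D^*}\sum_{k,m}w_m\sigma(\tau_m)|\theta^*_{kmj}|,$$
with $\Delta_n=\infty$ if $q=0$.

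**Theorem 4.** *Let Assumptions 1–4 hold, and let $(1+\eta)\kappa\Gamma_n\le\gamma_n\le1$ for some fixed $\eta>0$. Then $\mathrm{pr}(\widehat D\supsetneq D^*)\to0$. Moreover, there is a constant $C_0$, depending only on $\eta$ and the constants in Assumptions 1–3, such that $\mathrm{pr}(\widehat D=D^*)\to1$ whenever*
$$\mathrm{pr}(n\zeta\Delta_n>C_0\gamma_nW^*)\to1.\tag{6}$$

The usual quadratic expansion of the loss is not available under these assumptions. We instead write $Y_{ki}=Q_{ki}(U_{ki})$ and fit a quantile regression to the unobserved uniform variables $U_{ki}$. Its dual solution is a version of the regression rank scores of Gutenbrunner & Jurečková (1992). It bounds the loss of the actual responses from below, whatever the $Q_{ki}$ are. Uniform variables play a related role in the pivotal Lasso penalty of Belloni & Chernozhukov (2011).

## 4 Examples

We consider three designs.

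**(a) Fixed levels.** The number $M$, the levels and the weights do not depend on $n$.

**(b) Equally spaced levels.** Here $\tau_m=m/(M+1)$, the weights are equal, and $M\zeta^2\to0$.

**(c) Sine levels.** For arbitrary $M$, let $x=\min(M\zeta,\log n)$ and $\omega=M^{-1}\arcsin\{x/(1+x)\}$. Set
$$a_l=\frac{1+\sin\{(2l-M)\omega\}}2\quad(l=0,\dots,M),\qquad\tau_m=\frac{a_{m-1}+a_m}2,\qquad w_m=2(a_m-a_{m-1}).$$
These levels cluster near the median when $M\zeta$ is small and spread over $(0,1)$ when it is large.

**Theorem 5.** *Under Assumption 1, the three designs satisfy, respectively,*
$$\Gamma_n\sim\zeta\max_m\frac{w_m\sigma(\tau_m)}{2g(\tau_m)},\qquad\Gamma_n\sim\frac{\zeta}{M^{1/2}},\qquad\Gamma_n\le\{1+o(1)\}\Big(\zeta^2+\frac\zeta M\Big).$$
*For (a) and (b), the conclusion of Theorem 1 holds whenever $\gamma_n\le(1-\eta)\Gamma_n$. Assumption 4 holds for (a) and (c) if $d_n\zeta=O(n^{-c})$, and for (b) if $d_n\zeta M^{1/2}=O(n^{-c})$.*

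Consider model (1) under Assumptions 1–4. For designs (a) and (b), Theorems 4 and 5 give the exact threshold for avoiding overfitting under all error distributions. This is the price of removing the density condition from the criterion of Dai et al. (2020). Equally spaced levels cannot reach the order $\zeta^2$ with $M=o(n/\log p)$. Sine levels reach it with $M$ of order $(n/\log p)^{1/2}$, and by Theorem 1 no design can do so with a smaller order of $M$.

Now use design (c) with $\gamma_n=(1+\eta)(\zeta^2+\zeta/M)$. Concavity of $\sigma$ gives $\sum_mw_m\sigma(\tau_m)\ge2\int_{a_0}^{a_M}\sigma\ge\sum_mw_m/4$. If the errors lie in $[0,1]$, then $W^*\le nK\sum_mw_m$, so (6) follows from
$$\min_{j\in D^*}K^{-1}\sum_k|\alpha_{kj}|\ge C(\zeta+1/M)$$
with a sufficiently large $C$. By Theorem 2 this order cannot be improved when $M=O(1/\zeta)$. For integrable errors we have $EW^*\le n\sum_mw_m\sum_kE|\varepsilon_{k1}-\varepsilon_{k2}|$. It then suffices that $\min_{j\in D^*}\sum_k|\alpha_{kj}|$ is of larger order than $(\zeta+1/M)\sum_kE|\varepsilon_{k1}-\varepsilon_{k2}|$.

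## 5 Conclusion and discussion

Using several quantiles is usually motivated by heterogeneous effects. Our results show a second benefit, which is present even in the location model: under the conditions of Section 3, sufficiently many well placed levels remove both the density condition and the divergent factor. The lower bounds show how many are needed.

These bounds concern criteria of the form (2) with nonrandom levels and weights. They do not apply to all selection procedures, and levels chosen from the data might do better. We have not found the exact minimal constant when $M\zeta$ has a finite positive limit, where a factor of at most two remains. We also keep the true model size fixed and do not address the estimation of $\kappa$.

## A Appendix

Let $G$ be the empirical distribution function of independent uniform variables $U_1,\dots,U_n$. Eicker (1979) and Jaeschke (1979) give the first equality in
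$$\sup_{0<u<1}|G(u)-u|/\sigma(u)=O_p\{(n^{-1}\log\log n)^{1/2}\}=o_p(\zeta).\tag{A.1}$$
The second follows from Assumption 1.

In model (3) write $\varepsilon_i=F^{-1}(U_i)$. A predictor $j$ splits the sample according to $X_{ij}=\pm1$. Denote the group sizes by $n_\pm$, and the empirical distribution functions of the $Y_i$ and the $U_i$ in the groups by $\widehat F_\pm$ and $G_\pm$.

In a sample with distribution function $\widehat F$, the average check loss at $b$ is $(1-\tau)\int_{-\infty}^b\widehat F+\tau\int_b^\infty(1-\widehat F)$. Its minimum is $\int R(\widehat F,\tau)$. Hence
$$W(\emptyset)=n\int g\{\widehat F(y)\}dy,\qquad W(\{j\})=\sum_\pm n_\pm\int g\{\widehat F_\pm(y)\}dy.\tag{A.2}$$
The function $R(\cdot,\tau_m)$ is linear except for a unit drop in slope at $\tau_m$. Therefore
$$W(\emptyset)-W(\{j\})=\sum_mw_m\int L_m(y)\,dy,\tag{A.3}$$
where $L_m(y)=\min_\pm n_\pm|\widehat F_\pm(y)-\tau_m|$ if $\tau_m$ lies between $\widehat F_-(y)$ and $\widehat F_+(y)$, and $L_m(y)=0$ otherwise.

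Changing the sign of the responses and replacing each $\tau_m$ by $1-\tau_m$ leaves $W$ unchanged. We use this reflection to assume that a chosen point $u$ is at most $1/2$.

**Lemma 1.** *Let Assumption 1 hold, and let the sequences $u,\delta$ satisfy $0<u\le1/2$ and $\zeta\sigma(u)/3\le\delta\le u$. Suppose that either*

*(i) $\delta\le3\zeta\sigma(u)/4$, or*

*(ii) $\delta\le\beta\zeta\sigma(u)$ for a fixed $\beta<1$, and $\zeta/\sigma(u)\to0$.*

*Then there is a random index $j\ge2$ whose split satisfies*
$$n_\pm/n=1/2+o_p(1),\qquad G_\pm(u)=u\pm\delta+o_p(\delta).$$
*If $\delta=u$, then also $\mathrm{pr}\{G_-(u)=0\}\to1$. If $u$ is fixed, then also $G_\pm(v)=v\pm\delta+o_p(\delta)$ uniformly in $|v-u|\le\delta$.*

**Proof of Lemma 1.** Put $a(v)=\delta\{I(v\le u)-u\}/\sigma^2(u)$. Then $|a|\le\delta/u\le1$, $\int a=0$ and $\int a^2=\delta^2/\sigma^2(u)$. Consider an auxiliary law under which the signs in one column are, given $U=(U_1,\dots,U_n)$, independent with means $a(U_i)$. Each sign is still marginally symmetric. Given the sign $\pm1$, the variable $U_i$ has distribution function $v\pm\delta R(u,v)/\sigma^2(u)$.

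Under this law the asserted properties hold with probability tending to one, with a deterministic $o(1)$ in place of each $o_p(1)$. This follows from Chebyshev's inequality, since $\sigma(u)n^{-1/2}=o(\delta)$, and from the Dvoretzky–Kiefer–Wolfowitz inequality for the last property. Let $\pi'$ and $\pi$ be the probabilities of this event given $U$, under the auxiliary and the true law. Then $\pi'\to1$ in probability.

The conditional Kullback–Leibler divergence is $H=\sum_i\ell\{a(U_i)\}$, where
$$\ell(a)=\tfrac12\{(1+a)\log(1+a)+(1-a)\log(1-a)\}.$$
We have $\ell(a)\le a^2\log2$, and $\ell(a)\sim a^2/2$ as $a\to0$. In case (i), $EH\le(9/8)\log2\,\log p$. In case (ii), $EH\le\{\beta^2+o(1)\}\log p$. Also $\mathrm{var}(H)\le EH$. So $H\le(1-2c)\log p$ with probability tending to one, for some $c>0$.

The data processing inequality gives $H\ge\pi'\log(1/\pi)-\log2$. Thus $\pi\ge p^{-1+c}$ with probability tending to one. The columns are independent given $U$, so the conditional probability that none of columns $2,\dots,p$ has the properties is $(1-\pi)^{p-1}=o_p(1)$. ∎

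**Proof of Theorem 1.** Let $u_0=\zeta^2/4$. Replace each level $\tau_m<u_0$ by $u_0$, with weight $w_m\tau_m/u_0$, and treat the levels above $1-u_0$ symmetrically. After merging equal levels we obtain a function $\tilde g$ of the form (4), with at most $M$ levels $\tilde\tau_l\in[u_0,1-u_0]$ and weights $\tilde w_l$. On $[0,1]$ we have $\tilde g\le g$, with equality on $\{0,1\}\cup[u_0,1-u_0]$.

Fix a small $\nu\in(0,1/4)$ and put $\beta=1-\nu$. For a point $u\in[u_0,1/2]$ to be chosen below, take $\varepsilon_i=I(U_i>u)$ and
$$\delta=\begin{cases}u,&u\le\zeta^2/2,\\ \zeta\sigma(u)/3,&\zeta^2/2<u<\nu,\\ \beta\zeta\sigma(u),&u\ge\nu.\end{cases}$$
Arguing along subsequences, we may suppose that the same case occurs for all $n$. Lemma 1 applies in each case. With probability tending to one, both $G_\pm(u)$ lie in $\{0\}\cup[u_0,1-u_0]$; in the second case this uses $\delta\le2^{1/2}u/3<u/2$. By (A.2),
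$$W(\{j\})=\sum_\pm n_\pm\tilde g\{G_\pm(u)\},\qquad W(\emptyset)\ge n\tilde g\{G(u)\}=\{1+o_p(1)\}n\tilde g(u).$$
Put $t=\beta\delta$, and for a function $f$ write $J_f=f(u)-\{f(u+t)+f(u-t)\}/2$. Then $J_{\tilde g}=\frac12\sum_l\tilde w_l(t-|u-\tilde\tau_l|)_+$. Formula (A.3), applied to $\tilde g$, gives
$$\log W(\emptyset)-\log W(\{j\})\ge\{1-o_p(1)\}\,J_{\tilde g}/\tilde g(u).\tag{A.4}$$
Note that $t=\beta^2\zeta\sigma(u)$ if $u\ge\nu$, and that $t\ge\zeta\sigma(u)/4$ in all cases.

If $M\zeta\le1$, choose for $u$ the level $\tilde\tau_l$ that maximizes $\tilde w_l\sigma(\tilde\tau_l)$. Since $R(u,v)\le\sigma(u)\sigma(v)$, we have $\tilde g(u)\le M\tilde w_l\sigma^2(u)$. Therefore
$$\frac{J_{\tilde g}}{\tilde g(u)}\ge\frac{t}{2M\sigma^2(u)}\ge\frac\zeta M\min\Big(\beta^2,\frac1{8\nu^{1/2}}\Big).$$

If $M\zeta>1$, let $\phi=\sigma^2+\nu\sigma$ and choose $u$ to maximize $\tilde g/\phi$ on $(0,1)$. There is a maximizer in $[u_0,1-u_0]$, because $\tilde g$ is linear on both end intervals, $\phi$ is concave, and both vanish at 0 and 1. Maximality gives $J_{\tilde g}/\tilde g(u)\ge J_\phi/\phi(u)$. Since $-\sigma''=1/(4\sigma^3)$ and $\sigma^2\le2u$ on $[u-t,u+t]$,
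$$J_\phi\ge t^2\{1+\nu/(23u^{3/2})\}.$$
Use the first term when $u\ge\nu$ and the second when $u<\nu$, together with $\sigma(u)\ge u^{1/2}/2$. This yields
$$\frac{J_{\tilde g}}{\tilde g(u)}\ge\zeta^2\min\Big\{\frac{\beta^4}{1+2\nu^{1/2}},\ \frac1{368(\nu^{1/2}+2\nu)}\Big\}.$$

For small $\nu$ both minima exceed $1-\eta/2$. By (A.4), the model $\{j\}$ then has a smaller criterion than $\emptyset$ with probability tending to one. ∎

**Proof of Theorem 2.** Let $u_0=\zeta^2/4$, and let $t_m$ be the point of $[u_0,1-u_0]$ nearest to $\tau_m$. For $u_0<u<1-u_0$ put $B(u)=\{v:|v-u|<\zeta\sigma(u)/4\}$. Put $B(u_0)=(0,3u_0/2)$ and $B(1-u_0)=(1-3u_0/2,1)$. In every case $B(u)$ contains the open interval with center $u$ and radius $\zeta\sigma(u)/4$. Define
$$\Lambda(u)=\sum_mw_m\,\mathrm{dist}\{\tau_m,B(u)^c\},\qquad\Lambda^*=\max_m\Lambda(t_m)>0.$$
Let the maximum be attained at $u^*\in\{t_1,\dots,t_M\}$, where we may assume $u^*\le1/2$. Take
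$$\varepsilon_i=\tfrac12I(U_i>u^*)+(2M)^{-1}\sum_mI(U_i>t_m).$$
The atoms of this distribution are at least $1/(2M)>2\alpha$ apart.

For $y$ in an interval of length at least $1/2$, the events $Y_i\le y$ and $U_i\le u^*$ coincide. Apply Lemma 1 at $u^*$, with $\delta=u_0$ if $u^*=u_0$ and $\delta=\zeta\sigma(u^*)/2$ otherwise. With probability tending to one, $n_\pm\ge n/3$ and $B(u^*)$ lies between $G_-(u^*)$ and $G_+(u^*)$. By (A.3), some $j\ge2$ then satisfies
$$W(\emptyset)-W(\{j\})\ge n\Lambda^*/6.\tag{A.5}$$

Now consider the split by predictor 1. Here $\widehat F_+(y)=G_+(t)$ and $\widehat F_-(y)=G_-(t')$, where $t=F(y-\alpha)$ and $t'=F(y+\alpha)$ are equal or adjacent elements of $\{0,t_1,\dots,t_M,1\}$. By (A.1), $\chi(v)=\max_\pm|G_\pm(v)-v|$ is $o_p\{\zeta\sigma(v)\}$ uniformly in $v$.

If a level $\tau_m\le t$ has $L_m(y)>0$, then one of $\widehat F_\pm(y)$ lies in $[t-\chi(t),\tau_m]$. Hence $|\tau_m-t|\le\chi(t)$ and $L_m(y)\le n\chi(t)$. With probability tending to one, every such level is at distance at least $\zeta\sigma(t)/5$ from $B(t)^c$. These levels therefore contribute $o_p(n\Lambda^*)$ to $\sum_mw_mL_m(y)$, uniformly in $y$. The same holds for the levels $\tau_m\ge t'$.

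A level can lie strictly between $t$ and $t'$ only if $(t,t')=(0,u_0)$ or $(1-u_0,1)$. Each case occurs on a set of $y$ of length at most $2\alpha$. In the first case these levels contribute at most $n\sum_{\tau_m<u_0}w_m\tau_m\le2n\Lambda^*$, and the second case is symmetric. All $L_m$ vanish outside $[-\alpha,1+\alpha]$, so
$$W(\emptyset)-W(\{1\})\le\{8\alpha+o_p(1)\}n\Lambda^*.$$
Since $8\alpha\le8/50<1/6$, comparison with (A.5) completes the proof. ∎

**Proof of Theorem 3.** We may assume $u=\tau_1\le1/2$. Let $F=uN(0,s^2)+(1-u)N(1,s^2)$ with $0<s\le1$, and let $f_s$ be its density at its $u$th quantile. That quantile $y$ solves $u\Phi(-y/s)=(1-u)\Phi\{(y-1)/s\}$, where $\Phi$ is the standard normal distribution function. It tends to $1/2$ as $s\to0$, so $f_s\to0$.

Fix $s$ and apply Lemma 1 with $\delta=\zeta\sigma(u)/2$. With probability tending to one, $L_1(y)\ge n\delta/6$ whenever $|F(y)-u|\le\delta/3$. These $y$ form an interval of length $\{1+o(1)\}2\delta/(3f_s)$. Also $W(\emptyset)\le\sum_mw_m\sum_i|Y_i|\le3n\sum_mw_m$ with probability tending to one. By (A.3),
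$$\log W(\emptyset)-\log W(\{j\})\ge c\zeta^2/f_s,$$
where $c$ does not depend on $s$. For sufficiently small fixed $s$ this exceeds $\gamma_n$. ∎

We turn to the upper bound. After enlarging the probability space, we can write $Y_{ki}=Q_{ki}(U_{ki})$, where $U_{k1},\dots,U_{kn}$ are independent and uniform for each $k$. The measure $dQ$ gives mass $Q(v)-Q(u)$ to $[u,v)$, so $dQ_{ki}\le\kappa\,d\bar Q_k$. Put
$$\mathcal U=[\tau_*/2,1-\tau_*/2],\qquad S_k=\int_{\mathcal U}g\,d\bar Q_k,\qquad W_k^*=\sum_{m,i}w_m\rho_m(\varepsilon_{kmi}).$$
The number $S_k$ is finite and nonrandom. We omit the index $k$ where possible.

Let $\mathcal M^*=\{D\supseteq D^*:|D\setminus D^*|\le d_n\}$. For $D\in\mathcal M^*$ define $r=\max(1,|D\setminus D^*|)$ and
$$z_i=\Sigma_{kD}^{-1/2}(1,X_{kiD}^{\rm T})^{\rm T},\qquad s(u)=n^{-1}\sum_iz_i\{u-I(U_i\le u)\},\qquad\delta(u)=r^{1/2}\zeta\sigma(u).$$
At most $2p^r$ sets have a given value of $r$. The vectors $z_i$ have dimension $O(r)$, and they satisfy $n^{-1}\sum_iz_iz_i^{\rm T}=I$ and $\|z_i\|\le Cr^{1/2}$. Because of the intercept, their mean $\bar z$ satisfies $z_i^{\rm T}\bar z=1$. Hence $\|\bar z\|=1$ and $\bar z^{\rm T}s(u)=u-G(u)$. On $\mathcal U$ we have $\sigma^2\ge\tau_*/4$, so
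$$r^{1/2}\delta(u)\le2e_n\sigma^2(u),\qquad n\delta^2(u)=2r\sigma^2(u)\log p.\tag{A.6}$$

By a *count* we mean a variable
$$N=\#\{i:u\le U_i\le y+z_i^{\rm T}v\}\quad\text{or}\quad N=\#\{i:y+z_i^{\rm T}v\le U_i\le u\},$$
with $u,y\in[0,1]$ and $\|v\|\le1$. Its mean $EN$ is always computed with $u,y,v$ held fixed.

**Lemma 2.** *Under Assumptions 1–4 there are events $E_k$, with $\mathrm{pr}(\bigcap_kE_k)\to1$, on which the following hold for all $D\in\mathcal M^*$, all $u,u'\in[0,1]$ and all counts:*
$$\|s(u)-s(u')\|^2\le Cr\zeta^2(|u-u'|+\zeta^2),\tag{A.7}$$
$$|N-EN|\le e_n^{1/2}EN+Ce_n^{-1/2}r\log p,\tag{A.8}$$
$$W_k^*\ge(1-e_n^{1/2})nS_k.\tag{A.9}$$
*For each fixed $\nu\in(0,1)$ there are also events $E_k'$, with $\min_k\mathrm{pr}(E_k')\to1$, on which, for all $D\in\mathcal M^*$ and $u\in\mathcal U$,*
$$\|s(u)\|\le(1+\nu)\delta(u),\qquad|G(u)-u|\le\nu\zeta\sigma(u).\tag{A.10}$$

**Proof of Lemma 2.** Since $K\le p^C$, it suffices to show that (A.7)–(A.9) fail with probability $O(p^{-A})$ in one experiment, for an arbitrarily large fixed $A$.

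Apply Bernstein's inequality to each predictor, including the constant, and to all multiples $u<u'$ of $1/n$. A union bound gives
$$\Big|n^{-1}\sum_iX_{ij}\{I(u<U_i\le u')-(u'-u)\}\Big|\le C\zeta(u'-u+\zeta^2)^{1/2}.$$
In particular, each cell of length $1/n$ contains at most $C\log p$ observations, so the bound extends to all $u<u'$. Summing squares over $O(r)$ coordinates and using Assumption 2 proves (A.7).

For (A.8), restrict $u$ and $y$ to multiples of $1/n$ in $[-1,2]$, and restrict $v$ to a net of mesh $c/(nr^{1/2})$. Together with the choice of $D$, this leaves at most $p^{Cr}$ counts for each $r$. Bernstein's inequality gives $|N-EN|\le C\{(rEN\log p)^{1/2}+r\log p\}$ for all of them. Any count lies between two of these whose means differ by $O(1)$. The inequality $2ab\le a^2+b^2$ now gives (A.8).

For (A.9), note that $\sum_mw_m\rho_m(\varepsilon_{kmi})=\int\xi_i\,dQ_{ki}$, where
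$$\xi_i(u)=I(U_i>u)\sum_{\tau_m\le u}w_m\tau_m+I(U_i\le u)\sum_{\tau_m>u}w_m(1-\tau_m).$$
We have $E\xi_i(u)=g(u)$, and $0\le\xi_i\le2g/\tau_*$ on $\mathcal U$. The independent variables $\int_{\mathcal U}\xi_i\,dQ_{ki}$ thus lie in $[0,2\kappa S_k/\tau_*]$, and their means sum to $nS_k$. By Chernoff's bound, (A.9) fails with probability at most $\exp\{-e_nn\tau_*/(4\kappa)\}\le p^{-1/(2\kappa e_n)}$.

The second part of (A.10) follows from (A.1). For the first part, fix $u\in\mathcal U$ and a unit vector $v$. Bernstein's inequality and (A.6) give, uniformly,
$$\mathrm{pr}\{v^{\rm T}s(u)>(1+\nu/3)\delta(u)\}\le p^{-(1+\nu/3)^2r\{1-o(1)\}}.$$
For a small fixed $\nu'$, choose a grid of $O(\log n)$ points in $\mathcal U$ such that each $u\in\mathcal U$ is within $\nu'\sigma^2(u)$ of a grid point. Take a union bound over this grid, over $D$, and over a sufficiently fine net of the unit sphere with $C_\nu^r$ points. It shows that $\|s\|\le(1+\nu/2)\delta$ on the grid with probability tending to one, uniformly in $k$. For $\nu'$ small enough, (A.7) extends this to (A.10). ∎

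**Lemma 3.** *Let Assumptions 1–4 hold and fix $\nu\in(0,1)$. For large $n$, on $E_k$, all $D\in\mathcal M^*$ and all vectors $v_1,\dots,v_M$ satisfy*
$$\sum_{m,i}w_m\rho_m(\varepsilon_{kmi}-z_i^{\rm T}v_m)\ge W_k^*-A_k\kappa r\Gamma_nnS_k+\nu n\zeta\sum_mw_m\sigma(\tau_m)\|v_m\|.$$
*Here $A_k=1+C\nu$ on $E_k'$ and $A_k=C$ otherwise, and $C$ does not depend on $\nu$.*

**Proof of Lemma 3.** Since $s(0)=s(1)=0$, (A.7) gives $\|s(u)\|\le C\delta(u)$ on $\mathcal U$. Taking $D=D^*$, we also get $|G(u)-u|\le C\zeta\sigma(u)$ there.

*Step 1: a regression for the uniform variables.* Put $t_m=\nu\zeta\sigma(\tau_m)v_m/\|v_m\|$, with $t_m=0$ if $v_m=0$. Consider the convex function
$$\Psi_m(v)=\sum_i\rho_m(U_i-\tau_m-z_i^{\rm T}v)-nt_m^{\rm T}v.$$
Write $\delta_m=\delta(\tau_m)$ and suppose that $\|v-s(\tau_m)-t_m\|\le\delta_m$. Then $|z_i^{\rm T}v|\le Cr^{1/2}\delta_m\le Ce_n\sigma^2(\tau_m)$. By the identity of Knight (1998), $\Psi_m(v)-\Psi_m(0)+nv^{\rm T}\{s(\tau_m)+t_m\}$ equals, almost surely,
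$$\int_0^{Cr^{1/2}\delta_m}\big[\#\{i:\tau_m\le U_i\le\tau_m-y+z_i^{\rm T}v\}+\#\{i:\tau_m+y+z_i^{\rm T}v\le U_i\le\tau_m\}\big]dy.$$
Replacing the counts by their means gives $n\|v\|^2/2$. By (A.8) and (A.6), the error of this replacement is at most $Ce_n^{1/2}n\delta_m^2$. Convexity then shows that $\Psi_m$ has a global minimizer $\hat v_m$ with
$$\|\hat v_m-s(\tau_m)-t_m\|\le Ce_n^{1/4}\delta_m.\tag{A.11}$$

*Step 2: transfer to the responses.* By optimality there are $\psi_i\in[\tau_m-1,\tau_m]$ with $\sum_i\psi_iz_i=-nt_m$. They equal $\tau_m$ when $U_i>\tau_m+z_i^{\rm T}\hat v_m$, and $\tau_m-1$ when $U_i<\tau_m+z_i^{\rm T}\hat v_m$. Since $\rho_m(y)\ge\psi_iy$ for all $y$,
$$\sum_i\rho_m(\varepsilon_{kmi}-z_i^{\rm T}v_m)\ge\sum_i\psi_i\varepsilon_{kmi}+nt_m^{\rm T}v_m.$$
Recall that $\varepsilon_{kmi}=Q_{ki}(U_i)-Q_{ki}(\tau_m)$. The difference $\rho_m(\varepsilon_{kmi})-\psi_i\varepsilon_{kmi}$ is at most $|\varepsilon_{kmi}|$, and it vanishes unless $U_i$ lies between $\tau_m$ and $\tau_m+z_i^{\rm T}\hat v_m$. Its sum over $i$ is therefore at most $\kappa\int N_m\,d\bar Q_k$, where
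$$N_m(u)=\begin{cases}\#\{i:u\le U_i\le\tau_m+z_i^{\rm T}\hat v_m\},&\tau_m\le u,\\ \#\{i:\tau_m+z_i^{\rm T}\hat v_m\le U_i\le u\},&\tau_m>u.\end{cases}$$
If $N_m(u)>0$, then $|u-\tau_m|\le Cr^{1/2}\delta_m$. By (A.6), this forces $u\in\mathcal U$ and $\sigma(u)/\sigma(\tau_m)=1+o(1)$. It remains to prove
$$\sum_mw_mN_m(u)\le A_knr\Gamma_ng(u)\qquad(u\in\mathcal U).\tag{A.12}$$

*Step 3: summing over the levels.* Fix $u\in\mathcal U$, and write $\delta=\delta(u)$ and $l_m=|u-\tau_m|$. Only levels with $l_m\le H=Cr^{1/2}\delta$ contribute to (A.12). Let $h_m(y)=(y-l_m)_+$ if $\tau_m\le u$, and $h_m(y)=(-y-l_m)_+$ otherwise. For any $V$ with mean zero,
$$\sum_mw_mEh_m(V)=g(u)-Eg(u-V)\le\max\Big\{1,\frac{EV^2}{\zeta^2\sigma^2(u)}\Big\}\Gamma_ng(u).\tag{A.13}$$
The equality follows from (4). The inequality follows from (5), after mixing $V$ with a point mass at zero if its variance is too large.

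For $y\ge\delta$, let $V$ equal $\pm2y$ with probability $\zeta^2\sigma^2(u)/(8y^2)$ each, and zero otherwise. Then (A.13) gives
$$\sum_{l_m\le y}w_m\le8yr\Gamma_ng(u)/\delta^2.\tag{A.14}$$
Splitting $[0,H]$ at $\delta,2\delta,4\delta,\dots$, we deduce
$$\sum_{l_m\le H}w_m\min(1,\delta/l_m)\le C\log(2r)\,r\Gamma_ng(u)/\delta.\tag{A.15}$$

Now let $V$ have the empirical distribution of $V_i=(z_i-\bar z)^{\rm T}s(u)$. Then $EV=0$ and $EV^2\le\|s(u)\|^2$. For $l_m\le H$, (A.6), (A.7) and (A.11) give
$$\Big\{n^{-1}\sum_i(z_i^{\rm T}\hat v_m-V_i)^2\Big\}^{1/2}\le\|\hat v_m-s(u)\|+|G(u)-u|\le\lambda\delta.$$
We may take $\lambda=C(e_n^{1/4}+r^{-1/2})$ in general, and $\lambda=C(e_n^{1/4}+\nu r^{-1/2})$ on $E_k'$. Furthermore, $h_m(y)-h_m(y')\le|y-y'|I(|y|>l_m)$ and $\|\hat v_m\|\le C\delta$. The Cauchy–Schwarz and Chebyshev inequalities yield
$$n^{-1}\sum_ih_m(z_i^{\rm T}\hat v_m)\le Eh_m(V)+C\lambda\delta\min(1,\delta/l_m).$$

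By (A.8), $N_m(u)\le(1+e_n^{1/2})\sum_ih_m(z_i^{\rm T}\hat v_m)+Ce_n^{-1/2}r\log p$. By (A.14) and (A.6), the weighted sum of the last term over $l_m\le H$ is at most $Ce_n^{1/2}nr\Gamma_ng(u)$. Using (A.13) and (A.15) for the other terms, we obtain
$$\frac{\sum_mw_mN_m(u)}{nr\Gamma_ng(u)}\le(1+e_n^{1/2})\Big[\max\Big\{1,\frac{\|s(u)\|^2}{\delta^2}\Big\}+C\lambda\log(2r)\Big]+Ce_n^{1/2}.$$
Finally, $r^{-1/2}\log(2r)$ is bounded and $e_n^{1/4}\log(2d_n)\to0$. The right-hand side is thus at most $C$, and by (A.10) it is at most $1+C\nu$ on $E_k'$ for large $n$. This proves (A.12). ∎

**Proof of Theorem 4.** The $S_k$ are nonrandom. By Markov's inequality, whatever the dependence between experiments, the sum of $S_k$ over those $k$ for which $E_k'$ fails is at most $\nu\sum_kS_k$ with probability tending to one. Together with (A.9), this gives $n\sum_kA_kS_k\le(1+C\nu)W^*$.

For a candidate $D$, apply Lemma 3 to $D\cup D^*$, so that $r=\max(1,|D\setminus D^*|)$. The residuals of the fit in $D$ have the form $\varepsilon_{kmi}-z_i^{\rm T}v_{km}$. If $j\in D^*\setminus D$, then $\|v_{km}\|\ge c|\theta^*_{kmj}|$ by Assumption 2. Choose $\nu$ with $C\nu<\eta$ and sum over $k$. Since $d_n\Gamma_n\to0$, with probability tending to one all candidates satisfy
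$$W(D)\ge e^{-r\gamma_n}W^*,$$
and those that do not contain $D^*$ satisfy
$$W(D)\ge e^{-r\gamma_n}W^*+c\nu n\zeta\Delta_n.$$
Also $W(D^*)\le W^*$.

If $D\supsetneq D^*$, then $|D|=q+r$, so $e^{\gamma_n|D|}W(D)\ge e^{\gamma_nq}W(D^*)$. By our rule for ties, $D$ is not selected.

If $D\not\supseteq D^*$, then $|D|\ge r-1$, so
$$e^{\gamma_n|D|}W(D)-e^{\gamma_nq}W(D^*)\ge c\nu n\zeta\Delta_n-(e^{q\gamma_n}-e^{-\gamma_n})W^*.$$
As $e^{q\gamma_n}-e^{-\gamma_n}\le C\gamma_n$, this is positive on the event in (6) when $C_0$ is large enough. ∎

**Proof of Theorem 5.** Let $V$ be admissible in (5).

*Design (a).* Level $m$ contributes at most $w_m\min(E|V|/2,\,EV^2/|u-\tau_m|)$ to the numerator of (5), and $g\ge c\sigma^2$ on $[0,1]$. The levels farther than $\zeta^{1/2}$ from $u$ thus contribute $O(\zeta^{3/2})$ to the ratio. For large $n$ at most one level is closer, and it contributes at most $\{1+o(1)\}\zeta w_m\sigma(\tau_m)/\{2g(\tau_m)\}$. This proves the upper bound.

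*Design (b).* Put $h=1/(M+1)$ and rescale the weights to $2h$. Let $g_0$ be the linear interpolant of $v(1-v)$ at all integer multiples of $h$. Then $g\ge g_0$, with equality on $[0,1]$. The difference $v(1-v)-g_0(v)$ has Lipschitz constant $h$, vanishes at the levels, and is at most $h\sigma^2(v)$ on $[0,1]$. In particular, $g\ge\sigma^2/2$ there, and
$$g(u)-Eg(u+V)\le\zeta^2\sigma^2(u)+h\zeta\sigma(u).$$

Let $t=8\zeta\sigma(\tau_1)=o\{\sigma^2(\tau_1)\}$, and note that $h/\sigma(\tau_1)=M^{-1/2}$. If $u$ is within $t$ of a level, then $g(u)\sim\sigma^2(u)$ and $\sigma(u)\ge\{1-o(1)\}\sigma(\tau_1)$. The ratio in (5) is then at most $\{1+o(1)\}\zeta M^{-1/2}$.

Otherwise $g$ is linear within distance $t$ of $u$, so
$$g(u)+g'(u)y-g(u+y)\le(y^2+2h|y|)I(|y|>t)\le y^2(1+2h/t).$$
The ratio is then at most $2\zeta^2+\zeta M^{-1/2}/2$. This proves the upper bound.

*Sharpness for (a) and (b).* Let $u=\tau_m$ be a maximizing level in (a), and let $m=1$ and $u=\tau_1$ in (b). In the latter case $w_1\sigma(\tau_1)/\{2g(\tau_1)\}=M^{-1/2}$. Taking $V=\pm\zeta\sigma(u)$ with equal probabilities gives the matching lower bounds for $\Gamma_n$.

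Next take $\varepsilon_i=I(U_i>u)$ and apply Lemma 1(ii) with $\delta=\beta\zeta\sigma(u)$. The derivation of (A.4), with $g$ in place of $\tilde g$, gives
$$\log W(\emptyset)-\log W(\{j\})\ge\{\beta^2-o_p(1)\}\Gamma_n.$$
Choosing $\beta$ close to one proves that the criterion overfits.

*Design (c).* For all real $v$,
$$g(v)=v(1-v)+\min_l(v-a_l)^2-a_0^2.\tag{A.16}$$
Indeed, both sides are piecewise linear, vanish at 0 and 1, and have a drop in slope of $w_m$ at $\tau_m$. The definitions also give
$$1-2a_0=\frac{x}{1+x},\qquad\omega\le\frac{\tan(M\omega)}M\le\frac{\zeta}{(1+2x)^{1/2}},\qquad\frac{\omega}{\cos(M\omega)}\le\zeta.$$

If $a_0\le u\le a_M$, write $u=(1+\sin\varphi)/2$ with $|\varphi|\le M\omega$, so that $\sigma(u)=(\cos\varphi)/2$. Then
$$\min_l|u-a_l|\le\omega(\cos\varphi+\omega)/2\le(1+\zeta)\omega\sigma(u),\qquad g(u)\ge\sigma^2(u)-a_0^2\ge\frac{2x}{1+2x}\sigma^2(u).$$
By (A.16), the ratio in (5) is at most
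$$(1+\zeta)^2(\zeta^2+\omega^2)\frac{1+2x}{2x}\le(1+\zeta)^2\zeta^2(1+1/x).$$

If $u<a_0$, then $g(u)=(1-2a_0)u$, and (A.16) gives $g(v)\ge(1-2a_0)v-(v-a_0)_+^2$ for all $v$. The numerator of (5) is thus at most $EV^2\le\zeta^2u$, and the ratio is at most $\zeta^2(1+1/x)$. The case $u>a_M$ is symmetric. The asserted bound follows from $\zeta^2/x\le\zeta/M+\zeta^2/\log n$.

Finally, $\Gamma_n=O(\zeta)$ for all three designs. The number $\tau_*$ is constant in (a), equals $1/(M+1)$ in (b), and is at least $1/(2+2\log n)$ in (c). This gives the statements about Assumption 4. ∎
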